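\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[itemize]{label=$\triangleright$,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cDc}{\cD_{\mathrm{count}}}
\newcommand{\cDv}{\cD_{\mathrm{value}}}
\newcommand{\bias}{\mathrm{bi}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\tC}{\widetilde{C}}

\title{A Simple Proof of Generalization\\ for Summary Reports Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

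\begin{abstract}
Summary reports in the Privacy Sandbox Attribution Reporting API are noisy sums
of clipped conversion values. Aksu et al.\ proposed tuning the clipping threshold
on historical data. They showed, under two moment assumptions, that the tuned
threshold is nearly optimal on future data.

In this work, we give a one-paragraph proof of their theorem. It applies the law
of large numbers at the (at most two) thresholds whose excess error equals the
tolerance, and needs no derivatives, curvature estimates, or uniform convergence.
The proof shows that both moment assumptions can be dropped. With one additional
estimate, it also gives an explicit $O(1/m)$ rate for $m$ historical slices.
\end{abstract}

\section{Introduction}

The Attribution Reporting API (ARA) was designed to let an ad technology provider
(an \emph{ad-tech}) measure the conversions produced by its ads under differential
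privacy (DP)~\cite{DMNS}. To learn the total conversion value in a slice of its
traffic, the ad-tech clips each value at a threshold and receives a noisy sum,
called a \emph{summary report}. A low threshold discards much of the signal,
while a high threshold amplifies the noise.

Aksu, Ghazi, Kamath, Kumar, Manurangsi, Sealfon, and Varadarajan~\cite{Aksu}
resolve this trade-off by minimizing the error on historical data. Their main
theoretical result is a generalization bound~\cite[Theorem~6.1]{Aksu}: given
enough historical slices, the resulting threshold is, with high probability,
almost as good on a fresh slice as the best threshold. The theorem assumes a
finite fourth moment for the number of impressions in a slice and a finite second
moment for the conversion values.

Their proof locates the tuned threshold. It differentiates the loss, uses the
moment assumptions to bound the variance of the derivative at the optimum, and
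separately bounds the empirical curvature from below. Strong convexity then gives
a bound on the distance between the two minimizers, which continuity turns into a
bound on the error. The conclusion, however, concerns only the error. This suggests
the question that we address: \emph{Can one bound the error of the tuned threshold
without estimating its distance from the optimum?}

\subsection{Summary of Contributions}

\begin{itemize}
\item We give a direct proof of the generalization bound
(Theorem~\ref{thm:main}). At most two thresholds have expected loss exactly
$\theta$ above the minimum. By convexity, the tuned threshold can be worse than
these only if one of them does at least as well as the true optimum on the
historical data, and the law of large numbers makes this unlikely. Comparisons of
this kind are classical in statistics; see Section~\ref{sec:related}.
\item We remove both moment assumptions. The clipping bias never exceeds the
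total value of a slice, so the relative error at a fixed threshold is bounded.
\item As a by-product, we obtain an explicit rate of convergence
(Theorem~\ref{thm:rate}), which answers a question in~\cite[Section~6]{Aksu}.
\end{itemize}

\subsection{Overview of the Rest of the Paper}

Section~\ref{sec:prelim} recalls the facts about convexity that we use, and
Section~\ref{sec:setup} defines the problem. Section~\ref{sec:gen} contains the
whole proof of the generalization bound. Section~\ref{sec:rate}, which that proof
does not need, derives the rate. We compare with earlier arguments in
Section~\ref{sec:related} and conclude in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Convexity]
A function $f:[0,\infty)\to\mathbb{R}$ is \emph{convex} if
$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)$ whenever $x\ne y$ and
$0<\lambda<1$. It is \emph{strictly convex} if this inequality is always strict.
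\end{definition}

A convex function thus satisfies $f(s)\le\max\{f(x),f(y)\}$ for $x<s<y$. For a
strictly convex function the inequality is strict, so such a function takes each
value at most twice and has at most one minimizer. The square of a non-negative
convex function is convex. We write $\mu_n(\cdot)$ for the $n$th absolute moment
of a distribution.

\section{Background and Setup}\label{sec:setup}

Our setting is that of~\cite[Section~6]{Aksu}, which has one query and one
conversion per impression. We abbreviate the symbols $C_1$ and $\tau_1$ used there
to $C$ and $\tau$.

\subsection{Error Metric}

Fix a privacy parameter $\eps>0$ and an error parameter $\tau>0$. A \emph{slice}
is a finite, possibly empty, list $D=(v_1,\dots,v_N)$ of conversion values
$v_i\ge0$.

\begin{definition}[Loss~\cite{Aksu}]
For a slice $D$ and a \emph{clipping threshold} $C\ge0$, let
\[
\bias_C(D):=\sum_{i=1}^N\max\{0,v_i-C\},
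\qquad
\pi(D):=\max\Big\{\tau,\ \sum_{i=1}^N v_i\Big\}.
\]
The \emph{loss} of $C$ on $D$ is
\[
R_D(C):=\frac{1}{\pi(D)^2}\left(\bias_C(D)^2+\frac{2C^2}{\eps^2}\right).
\]
\end{definition}

The two terms are the squared clipping bias and the variance of Laplace noise of
scale $C/\eps$. Dividing by $\pi(D)^2$ makes the error relative.

\subsection{Optimization on Historical Data}

Let $\cD$ be a distribution over slices, and let the historical data
$D_1,\dots,D_m$ be independent draws from $\cD$. The \emph{empirical loss} and the
\emph{expected loss} are
\[
\hR(C):=\frac1m\sum_{j=1}^m R_{D_j}(C),
\qquad
\tR(C):=\E_{D\sim\cD}[R_D(C)].
\]
We denote their minimizers over $C\ge0$ by $\hC$ and $\tC$, respectively; these
exist and are unique by Lemma~\ref{lem:basic}. The ad-tech uses the threshold
$\hC$, which is called $C_1^*$ in~\cite{Aksu}.

In the model of~\cite{Aksu}, a slice is generated by drawing $N$ from a
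distribution $\cDc$ and then drawing $N$ independent values from a distribution
$\cDv$, where $\mu_4(\cDc)$ and $\mu_2(\cDv)$ are finite. We allow $\cD$ to be
arbitrary.

\section{Generalization Bounds}\label{sec:gen}

We first read off the shape of the loss from its definition.

\begin{lemma}\label{lem:basic}
For every slice $D$ and every $C\ge0$,
\begin{equation}\label{eq:bounds}
\frac{2C^2}{\eps^2\pi(D)^2}~\le~R_D(C)~\le~1+\frac{2C^2}{\eps^2\tau^2}.
\end{equation}
Each of $\hR$ and $\tR$ is finite, continuous, and strictly convex, and has a
unique minimizer.
\end{lemma}

\begin{proof}
The bounds hold because $0\le\bias_C(D)\le\sum_i v_i\le\pi(D)$ and
$\pi(D)\ge\tau$. As a function of $C$, the bias is non-negative, continuous, and
convex, while $C^2$ is strictly convex. Hence $R_D$ is continuous and strictly
convex. Averaging over $D$ preserves both properties, with the continuity of $\tR$
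following from~\eqref{eq:bounds} by dominated convergence. Finally,
by~\eqref{eq:bounds}, each of $\hR$ and $\tR$ is at least a positive multiple of
$C^2$, and so attains its minimum.
\end{proof}

We can now prove the generalization bound. Taking $\cD$ to be the compound
distribution built from $\cDc$ and $\cDv$ gives~\cite[Theorem~6.1]{Aksu}.

\begin{theorem}\label{thm:main}
Let $\cD$ be any distribution over slices, and let $\zeta,\theta>0$. For all
sufficiently large $m$, with probability at least $1-\zeta$ over
$D_1,\dots,D_m\sim\cD$,
\[
\tR(\hC)~\le~\min_{C\ge0}\tR(C)+\theta.
\]
\end{theorem}

\begin{proof}
Let $S:=\{s\ge0:\tR(s)=\tR(\tC)+\theta\}$. This set does not depend on the sample,
and $|S|\le2$ by strict convexity. Suppose that $\tR(\hC)>\tR(\tC)+\theta$. By the
intermediate value theorem, some $s\in S$ lies between $\tC$ and $\hC$. Since
$\hR$ is convex and is minimized at $\hC$, we get
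$\hR(s)\le\max\{\hR(\tC),\hR(\hC)\}=\hR(\tC)$. Therefore,
\begin{equation}\label{eq:two}
\Pr\big[\tR(\hC)>\tR(\tC)+\theta\big]
~\le~\sum_{s\in S}\Pr\big[\hR(s)-\hR(\tC)\le0\big].
\end{equation}
For each $s\in S$, the difference $\hR(s)-\hR(\tC)$ is the average of the $m$
i.i.d.\ variables $R_{D_j}(s)-R_{D_j}(\tC)$, whose mean is $\theta>0$. By the weak
law of large numbers, the right-hand side of~\eqref{eq:two} tends to $0$ as
$m\to\infty$.
\end{proof}

We remark that conversion values are non-negative in~\cite{Aksu}, as they are
here, but that under the moment assumptions of~\cite{Aksu} the same proof covers
values of either sign. One only replaces the constant $1$ in~\eqref{eq:bounds} by
$(\sum_i|v_i|)^2/\tau^2$, whose mean is at most
$\mu_2(\cDc)\,\mu_2(\cDv)/\tau^2<\infty$.

\section{Rate of Convergence}\label{sec:rate}

Inequality~\eqref{eq:two} holds for every $m$. To obtain a rate, it is enough to
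replace the law of large numbers by a tail bound.

\begin{lemma}[Bernstein's Inequality; see~{\cite[Chapter~2]{BLM}}]\label{lem:bern}
Let $Y_1,\dots,Y_m$ be independent copies of a random variable $Y$ with
$\E[Y]=\theta>0$, $\E[Y^2]\le\sigma^2$, and $Y\ge-B$ for some $B>0$. Then
\[
\Pr[Y_1+\dots+Y_m\le0]~\le~\exp\left(-\frac{m\theta^2}{2(\sigma^2+B\theta/3)}\right).
\]
\end{lemma}

The rate depends on $\cD$ only through the number
\[
\kappa:=\frac{1}{\E_{D\sim\cD}[\tau^2/\pi(D)^2]}~\in~[1,\infty).
\]
For example, $\kappa\le1/p$ if a slice has total value at most $\tau$ with
probability $p>0$.

\begin{theorem}\label{thm:rate}
For $\zeta,\theta\in(0,1]$, the conclusion of Theorem~\ref{thm:main} holds whenever
$m\ge\frac{50\kappa}{\theta}\ln\frac{2}{\zeta}$.
\end{theorem}

\begin{proof}
Fix $s\in S$. For $D\sim\cD$, let $a:=\sqrt{R_D(s)}$, $b:=\sqrt{R_D(\tC)}$, and
$Y:=a^2-b^2$, so that $\E[Y]=\theta$. Taking expectations in the lower bound
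of~\eqref{eq:bounds} gives $2C^2/(\eps^2\tau^2)\le\kappa\tR(C)$, and so the upper
bound gives $R_D(C)\le1+\kappa\tR(C)$. Since
$\tR(\tC)\le\tR(s)\le\tR(0)+\theta\le2$, we have $a^2,b^2\le3\kappa$.

The function $\sqrt{R_D}$ is convex, because it is the Euclidean norm of a vector
whose two coordinates are non-negative convex functions of $C$. Hence
\[
\tR(\tC)~\le~\tR\Big(\frac{s+\tC}{2}\Big)
~\le~\E\Big[\Big(\frac{a+b}{2}\Big)^2\Big]
~=~\tR(\tC)+\frac{\theta}{2}-\frac{\E[(a-b)^2]}{4}.
\]
Thus $\E[(a-b)^2]\le2\theta$, and
$\E[Y^2]=\E[(a+b)^2(a-b)^2]\le24\kappa\theta$. By Lemma~\ref{lem:bern} with
$\sigma^2=24\kappa\theta$ and $B=3\kappa$, the right-hand side of~\eqref{eq:two}
is at most $2\exp(-m\theta/(50\kappa))\le\zeta$.
\end{proof}

The linear dependence on $\kappa$ cannot be improved. In particular, no sample
size works for all distributions at once.

\begin{observation}
Let $\tau=1$ and $\eps=\sqrt2$. For every $m\ge1$, there is a distribution $\cD$
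with $\kappa\le2m$ for which $\tR(\hC)>\tR(\tC)+1$ with probability at least $1/2$.
\end{observation}

\begin{proof}
Let a slice consist of one value, equal to $0$ with probability $p:=1/(2m)$ and to
$M:=4\sqrt m$ otherwise. Then $\kappa\le1/p=2m$. With probability
$(1-p)^m\ge1/2$, all the historical values equal $M$. In that case
$\hR(C)=(\max\{0,M-C\}^2+C^2)/M^2$, so $\hC=M/2$ and $\tR(\hC)\ge pM^2/4=2$. On
the other hand, $\tR(\tC)\le\tR(0)=1-p<1$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Aksu et al.~\cite{Aksu}, to whom the problem, the
loss, and the generalization theorem are due. Their proof uses the moment
assumptions to control the derivative of the loss, which involves the number of
clipped conversions. Ours uses only values of the loss. For the same reason, it
needs no separate treatment of value distributions with atoms, for which $\tR$ can
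fail to be differentiable. The bias--variance trade-off of contribution bounding
in DP was studied earlier by Amin et al.~\cite{Amin}.

Confining a minimizer by convexity is a standard idea, and we do not claim it as
new. Hjort and Pollard~\cite[Lemmas~1 and~2]{HP} present it as a general method,
building on Haberman~\cite{Haberman} and Niemiro~\cite{Niemiro} among others, and
Brunel~\cite[Section~2]{Brunel} gives a recent account that allows constraints.
Combined with Lemma~\ref{lem:basic}, this theory offers another route to
Theorem~\ref{thm:main}. That route upgrades pointwise convergence to uniform
convergence on compact sets, confines the empirical minimizer to a small ball, and
then passes from distance back to loss. Our proof keeps the convexity comparison
but makes it on the level set $S$. Since $S$ has at most two points, there is no
uniform convergence to prove; since it is defined by the loss, there is no radius
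to choose.

Comparing an empirical criterion at the optimum with its values at two
neighboring points is also the textbook way to find a consistent root of a
likelihood equation~\cite[Chapter~6]{LC}. Level sets of the excess loss are used
to analyze empirical minimization by Bartlett and Mendelson~\cite{BM}. The
second-moment estimate in Theorem~\ref{thm:rate} adapts the known argument that
convexity yields fast rates for the squared loss~\cite{LBW}, in the midpoint form
used in~\cite{BJM}.

\section{Conclusion and Future Directions}\label{sec:conc}

In this work, we reduced the generalization bound for summary reports to two
comparisons between sample averages. The reduction holds for every distribution
over slices, and it leads to an explicit rate.

Like the theorem of~\cite{Aksu}, our results concern a single query. With several
queries, the ad-tech also tunes the fractions of the contribution budget. The
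objective then need not be jointly convex, and its level sets need not be finite.
It would be interesting to find an equally short argument for that setting.

\end{document}
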